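\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools,cite,enumerate}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{assumption}[thm]{Assumption}
\newtheorem{property}[thm]{Property}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{corollary}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\U}{\mathbb{U}}

\title{On the exact worst-case weight condition and the certified regions of MPC with a weighted tail}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study model predictive control (MPC) without terminal constraints in which $N$ positive definite stage costs are followed by an optimized tail of length $M$ and weight $\lambda\ge1$. Suppose that the tail cost is continuous at the origin and satisfies a relaxed dynamic programming inequality with factor $\alpha$ on its $\beta$-sublevel set, outside which the stage cost is at least $d$. Perez, Sanchez, Fele and Limon certified stability for $\lambda\ge1/\alpha$ wherever the optimal cost is at most $Nd+\lambda\beta$. We give a closed-form condition on $(N,M,\alpha,\lambda)$ that is necessary and sufficient for all such systems to be locally stabilized. It admits every $\lambda\ge1$ once $N$ exceeds an explicit bound. For $\lambda\ge1/\alpha$, we raise the certified level by $\lfloor N/M\rfloor\max\{\beta-Md,0\}$, which is the best possible in the worst case when $0<d<\beta$. For the admissible weights below $1/\alpha$, we find the best $d$-independent level up to an error smaller than $\beta$. Except on the boundary of the weight condition, the stability results need only a weaker growth bound, under which the tail problem need not be stabilizing.
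\end{abstract}

\section{Introduction}

Stability of model predictive control (MPC) is classically enforced by a terminal set and a control Lyapunov function (CLF) used as terminal cost~\cite{mayne}. Both have to be computed in advance. When they are omitted, one needs to know which horizons and weights still stabilize the system, and from which initial states.

Limon et al.~\cite{limon} keep the CLF and drop the terminal constraint. They show that the constraint holds automatically on a sublevel set of the optimal cost. The level grows with the terminal weight, and each prediction step adds a lower bound $d$ on the stage cost outside the terminal set.

A second line of work replaces the CLF by cost controllability, that is, a bound on the optimal cost by a multiple of the stage cost~\cite{tuna,gr}. Tight estimates of the one-step decrease are given in~\cite{gpsw}, and in~\cite{kzg} for general terminal costs. Regions of attraction under a local bound are derived in~\cite{boccia}, and in~\cite{ka} for a tail generated by a known feedback. More recently, \cite{kordabad} characterized when the cost of a given system can be decreased by the full stage cost at every step, a stronger requirement than stability.

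Our starting point is the scheme of Perez, Sanchez, Fele and Limon~\cite{source}. Its terminal cost is $\lambda V_M$, where $V_M$ is the optimal cost over $M$ steps. They assume that $V_M$ satisfies a relaxed dynamic programming inequality with factor $\alpha$ on $\Omega=\{V_M\le\beta\}$; cost controllability is not assumed. For $\lambda\ge1/\alpha$ the terminal cost is then a local CLF, and the argument of~\cite{limon} certifies the level $Nd+\lambda\beta$ \cite[Theorem~7]{source}.

In this note we improve both the hypothesis and the conclusion of that theorem, for the same controller. For the systems that satisfy its assumptions at the tail length in use, we obtain the following.
\begin{enumerate}[i)]
\item The requirement $\lambda\ge1/\alpha$ is replaced by an explicit inequality $\Theta\le1$, which holds if and only if every system in the class is locally stabilized. When it fails, there is a linear counterexample with polytopic constraints.
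\item For $\lambda\ge1/\alpha$, the certified level becomes
\[
Nd+\lambda\beta+\lfloor N/M\rfloor\max\{\beta-Md,0\}.
\]
If $0<d<\beta$, no larger level is valid for the whole class. In the example of~\cite{source}, the new level grows with $N$ about $43$ times as fast as the old one.
\item For $\lambda<1/\alpha$ and $\Theta\le1$, we certify a level within $\beta$ of the best one that does not depend on $d$.
\end{enumerate}
We derive the stability statements, apart from the case $\Theta=1$, from a weaker assumption that also covers local cost controllability with any tail length. For $\lambda\geq1/\alpha$ we also give a performance bound that tends to the optimal cost as $N$ grows.

Below the threshold $1/\alpha$, the optimal cost may increase in closed loop. We bound each increase by cutting an optimal trajectory and re-optimizing the remainder, as in~\cite{tuna,gpsw}, but we count costs in blocks of $M$ steps. Invariance is then proved for sets defined by $M$ simultaneous inequalities. Sums of consecutive stage costs also appear in the cost observability condition of~\cite{kma}, and decrease over several steps is used in~\cite{pw}.

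Section~II introduces the controller and the assumptions. Section~III contains the stability, sharpness and performance results, which Section~IV evaluates on an example. Section~V concludes, and the counterexamples are constructed in the Appendix.

\textit{Notation.} $\mathcal K_\infty$ is the set of continuous, strictly increasing, unbounded functions on $[0,\infty)$ that vanish at $0$. We write $\{V\le c\}$ for $\{x\in\X:V(x)\le c\}$. Neighborhoods and continuity are relative to $\X$. Empty products equal $1$.

\section{Problem definition}

\subsection{Setup}
The system is
\[
x(k+1)=f(x(k),u(k)),\qquad f(0,0)=0,
\]
with a closed state constraint set $\X\subseteq\R^{n_x}$ and a compact input constraint set $\U\subseteq\R^{n_u}$, both containing the origin. Let $\U_j(x)$ be the set of sequences in $\U^j$ that keep $x(0)=x,\dots,x(j)$ in $\X$. The stage cost $\ell$ is positive definite on $\X\times\U$. Put $V_0=0$ and
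\[
V_j(x)\coloneqq\min_{\boldsymbol u\in\U_j(x)}\sum_{k=0}^{j-1}\ell(x(k),u(k)).
\]
Infeasible problems have value $+\infty$. As in~\cite{source}, feasible problems are taken to have minimizers, which is the case for continuous $f$ and $\ell$.

\begin{assumption}\label{as:l}
There are $\xi_1,\xi_2\in\mathcal K_\infty$ with $\xi_1(\|x\|)\le V_1(x)\le\xi_2(\|x\|)$ on $\X$.
\end{assumption}

Only the lower bound is needed for Theorem~\ref{th:main}. Our counterexamples satisfy both bounds.

\subsection{The relaxed dynamic programming condition}
Fix $M\ge1$, and let $\mu_M(x)$ be the first input of a minimizer for $V_M(x)$. Given $\beta>0$, write $\Omega\coloneqq\{V_M\le\beta\}$ and let $d\ge0$ satisfy
\begin{equation}\label{eq:d}
V_1(x)\ge d\quad\text{for all }x\in\X\setminus\Omega.
\end{equation}

\begin{assumption}\label{as:rdp}
$V_M$ is continuous at the origin, and there are $\alpha\in(0,1]$ and $\beta>0$ such that, for all $x\in\Omega$,
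\begin{equation}\label{eq:rdp}
V_M(f(x,\mu_M(x)))\le V_M(x)-\alpha\ell(x,\mu_M(x)).
\end{equation}
\end{assumption}

In~\cite{source} this is assumed for all sufficiently long tails, but it is used only for the chosen one. We return to this difference in Remark~\ref{rem:scope}.

\subsection{MPC formulation}
For $\lambda\ge1$ and $n\ge0$, define
\[
W_n(x)\coloneqq\min_{\boldsymbol u\in\U_n(x)}\sum_{k=0}^{n-1}\ell(x(k),u(k))+\lambda V_M(x(n)).
\]
This is $V_{n,M}(x;\lambda)$ in the notation of~\cite{source}. In particular, $W_0=\lambda V_M$, and $V_j\le V_M\le W_n$ for $j\le M$. Fix $N\ge1$. The controller applies the first input $\mu(x)$ of any minimizer for $W_N(x)$. We write $x^+=f(x,\mu(x))$, and $x_t$ for the closed-loop state at time $t$.

We call a set \emph{certified} if the origin is Lyapunov stable in closed loop, and every closed-loop trajectory starting in the set is feasible at all times and converges to the origin.

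Our analysis rests on the following comparison between $W_n$ and the tail cost.

\begin{assumption}\label{as:g}
$V_M$ is continuous at the origin, and there are $\beta>0$, $g_1\ge\lambda$ and $g_2,\dots,g_N>1$ such that
\[
W_n(x)\le g_nV_M(x),\qquad x\in\Omega,\quad n=1,\dots,N.
\]
\end{assumption}

This does not require $\mu_M$ to be stabilizing. Suppose, for instance, that Assumption~\ref{as:l} holds and that, for some $\gamma>1$, $V_j\le\gamma V_1$ on $\{V_1\le\beta\}$ for all $j$. This is local cost controllability. Then Assumption~\ref{as:g} holds for every $M\ge1$ with $g_n=\lambda\gamma$, because $W_n\le\lambda V_{n+M}$. It also follows from Assumption~\ref{as:rdp}, whatever the weight.

\begin{property}\label{pr:g}
Assumption~\ref{as:rdp} implies Assumption~\ref{as:g} with the same $\beta$. If $\lambda\ge1/\alpha$, one can take $g_1=\lambda$. If $\lambda<1/\alpha$, one can take
\begin{equation}\label{eq:g}
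g_n=\frac1\alpha-\Big(\frac1\alpha-\lambda\Big)(1-\alpha)^n .
\end{equation}
\end{property}

\begin{proof}
Suppose that $W_{n-1}\le gV_M$ on $\Omega$, as is true for $n=1$ with $g=\lambda$. For $x\in\Omega$, let $z=f(x,\mu_M(x))$ and $c=\ell(x,\mu_M(x))$. Then $z\in\Omega$, $c\le V_M(x)$, and
\begin{equation}\label{eq:step}
W_n(x)\le c+gV_M(z)\le gV_M(x)+(1-\alpha g)c.
\end{equation}
If $\lambda\ge1/\alpha$, induction gives $W_n\le\lambda V_M$ on $\Omega$. Otherwise it gives the constants $g_0=\lambda$, $g_n=1+(1-\alpha)g_{n-1}<1/\alpha$, which are those in~\eqref{eq:g}.
\end{proof}

Under Assumption~\ref{as:rdp} we always use these constants.

\section{Theoretical analysis}

\subsection{Certified stability regions}
We treat the cases $g_1=\lambda$ and $g_1>\lambda$ with one lemma each. For the first case, let $r\coloneqq\lfloor N/M\rfloor$ and
\begin{equation}\label{eq:L}
L\coloneqq Nd+\lambda\beta+r\max\{\beta-Md,0\}.
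\end{equation}

\begin{lemma}\label{le:block}
Let Assumption~\ref{as:g} hold with $g_1=\lambda$. If $W_N(x)\le L$, every optimal trajectory satisfies $x^*(N)\in\Omega$.
\end{lemma}

\begin{proof}
Since $W_1\le\lambda V_M$ on $\Omega$, each $y\in\Omega$ has an admissible input $u$ with
\begin{equation}\label{eq:clf}
\ell(y,u)+\lambda V_M(f(y,u))\le\lambda V_M(y).
\end{equation}
Then $f(y,u)\in\Omega$, and iterating gives $W_n\le\lambda V_M$ on $\Omega$ for all $n$.

Suppose that $x^*(N)\notin\Omega$. As in~\cite[Lemma~1]{limon}, no earlier $x^*(k)$ lies in $\Omega$, since otherwise
\[
\lambda\beta<\lambda V_M(x^*(N))\le W_{N-k}(x^*(k))\le\lambda\beta .
\]
Split the first $N$ stages into $r$ blocks of length $M$ and $N-rM$ remaining stages. Each stage costs at least $d$. A block that starts at time $k$ also costs at least $V_M(x^*(k))>\beta$. Hence
\[
W_N(x)>r\max\{\beta,Md\}+(N-rM)d+\lambda\beta=L,
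\]
a contradiction.
\end{proof}

For the second case, write
\[
N-1=qM+s,\qquad 0\le s<M,
\]
with integers $q$ and $s$, and define
\begin{equation}\label{eq:Theta}
\Theta\coloneqq(Mg_N-s)\Big(1-\frac\lambda{g_1}\Big)\prod_{i=1}^q\Big(1-\frac1{g_{iM+1}}\Big).
\end{equation}
Note that $\Theta=0$ when $g_1=\lambda$. For $g_1>\lambda$ and $\delta\ge0$, put
\begin{align*}
R_0(\delta)&\coloneqq\delta+\lambda\min\Big\{\frac{\delta}{g_1-\lambda},\beta\Big\},\\
R_i(\delta)&\coloneqq R_{i-1}(\delta)+\min\Big\{\frac{R_{i-1}(\delta)}{g_{iM+1}-1},\beta\Big\},\quad 1\le i\le q,\\
C(\delta)&\coloneqq R_q(\delta)+s\delta .
\end{align*}
The next lemma shows that lengthening the horizon by one step can be expensive only where the optimal cost is already large.

\begin{lemma}\label{le:inc}
Let Assumption~\ref{as:g} hold with $g_1>\lambda$, and let $\delta\ge0$. If $W_{N-1}(x)<\infty$ and $W_N(x)>W_{N-1}(x)+\delta$, where $W_N(x)$ may be infinite, then
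\[
W_{N-1}(x)+\delta-V_s(x)>R_q(\delta).
\]
\end{lemma}

\begin{proof}
Take an optimal trajectory for $W_{N-1}(x)$. For $0\le i\le q$, let $y_i=x^*(N-1-iM)$, and let $S_i=W_{iM}(y_i)$ be its remaining cost. Following this trajectory to $y_i$ and then re-optimizing gives
\[
W_N(x)\le W_{N-1}(x)-S_i+W_{iM+1}(y_i).
\]
Thus $W_{iM+1}(y_i)>S_i+\delta$. By Assumption~\ref{as:g},
\begin{equation}\label{eq:alt}
V_M(y_i)>\beta\quad\text{or}\quad g_{iM+1}V_M(y_i)>S_i+\delta .
\end{equation}

We show by induction that $S_i+\delta>R_i(\delta)$. Since $S_0=\lambda V_M(y_0)$, \eqref{eq:alt} gives $V_M(y_0)>\min\{\delta/(g_1-\lambda),\beta\}$, which settles $i=0$. For $i\ge1$, the number $b=S_i-S_{i-1}$ is the cost of $M$ admissible steps from $y_i$, so $b\ge V_M(y_i)$. By~\eqref{eq:alt}, either $b>\beta$ or
\[
(g_{iM+1}-1)b>S_{i-1}+\delta>R_{i-1}(\delta).
\]
In both cases $S_i+\delta=S_{i-1}+\delta+b>R_i(\delta)$.

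Finally, $y_q=x^*(s)$, so $W_{N-1}(x)\ge V_s(x)+S_q$.
\end{proof}

Each $R_i$ is a composition of continuous, increasing, concave functions. Hence $C$ has these three properties, and $C(0)=0$. We can therefore define
\begin{gather}
\delta^*\coloneqq\max\big\{\delta\ge0: M\delta\le\min\{\beta,C(\delta)/g_N\}\big\},\label{eq:dstar}\\
L'\coloneqq C(\delta^*)-(M-1)\delta^*.\label{eq:Lp}
\end{gather}
For small $\delta$ we have $C(\delta)=\big((Mg_N-s)/\Theta+s\big)\delta$. By concavity, $\delta^*>0$ if and only if $\Theta\le1$. In that case
\begin{equation}\label{eq:adm}
M\delta<\beta,\quad C(\delta)\ge Mg_N\delta\qquad\text{for }0<\delta<\delta^*,
\end{equation}
and the second inequality is strict if $\Theta<1$. We now state the main result.

\begin{thm}\label{th:main}
Let $N,M\ge1$ and $\lambda\ge1$, and let Assumptions~\ref{as:l} and~\ref{as:g} hold.
\begin{enumerate}[i)]
\item If $g_1=\lambda$, then $\{W_N\le L\}$ is certified and positively invariant, and on this set
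\begin{equation}\label{eq:dec}
W_N(x^+)\le W_N(x)-\ell(x,\mu(x)).
\end{equation}
\item If $g_1>\lambda$ and $\Theta<1$, then $L'>0$ and $\{W_N<L'\}$ is certified. The same holds for $\Theta=1$ if Assumption~\ref{as:rdp} holds, $\lambda<1/\alpha$, and the $g_n$ are given by~\eqref{eq:g}.
\end{enumerate}
In both cases the certified set is a neighborhood of the origin.
\end{thm}

\begin{proof}
We have $W_N(x)\ge\xi_1(\|x\|)$. Also, $W_N\le g_NV_M$ on $\Omega$ and $V_M$ is continuous at the origin, so every sublevel set of $W_N$ with positive level is a neighborhood of the origin.

i) By Lemma~\ref{le:block}, $x^*(N)\in\Omega$. Dropping the first optimal input and appending the input from~\eqref{eq:clf} gives~\eqref{eq:dec}. Invariance and Lyapunov stability follow. Summing~\eqref{eq:dec} gives $\sum_t\xi_1(\|x_t\|)<\infty$, so $x_t\to0$.

ii) Fix $\delta\in(0,\delta^*)$. Let $G(\delta)$ be the set of states with $W_N(x)<\infty$ and
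\begin{equation}\label{eq:G}
W_N(x)-V_j(x)\le C(\delta)-j\delta
\end{equation}
for $j=1,\dots,M$. We proceed in four steps.

\emph{Step 1: $G(\delta)$ contains a sublevel set.} We claim that $W_N(x)\le C(\delta)$ implies~\eqref{eq:G} for $j=M$. This is clear if $V_M(x)\ge M\delta$. Otherwise, \eqref{eq:adm} gives $x\in\Omega$ and
\[
W_N(x)-V_M(x)\le(g_N-1)M\delta\le C(\delta)-M\delta .
\]
It follows that
\begin{equation}\label{eq:incl}
\{W_N\le\delta\}\subseteq\{W_N\le C(\delta)-(M-1)\delta\}\subseteq G(\delta),
\end{equation}
where the first inclusion uses $C(\delta)\ge M\delta$. Likewise $L'\ge\delta^*>0$. By continuity of $C$, every state with $W_N(x)<L'$ lies in $G(\delta)$ for some $\delta\in(0,\delta^*)$. It therefore suffices to certify these sets.

\emph{Step 2: invariance and stability.} Let $x\in G(\delta)$ and $c=\ell(x,\mu(x))$. Dynamic programming gives $W_{N-1}(x^+)=W_N(x)-c$ and $V_{j+1}(x)\le c+V_j(x^+)$. Hence, for $0\le j<M$,
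\begin{equation}\label{eq:shift}
\begin{split}
W_{N-1}(x^+)-V_j(x^+)&\le W_N(x)-V_{j+1}(x)\\
&\le C(\delta)-(j+1)\delta .
\end{split}
\end{equation}
For $j=s$ this says that $W_{N-1}(x^+)+\delta-V_s(x^+)\le R_q(\delta)$. By Lemma~\ref{le:inc},
\begin{equation}\label{eq:inc}
W_N(x^+)\le W_{N-1}(x^+)+\delta .
\end{equation}
In particular, the problem is feasible at $x^+$. By~\eqref{eq:shift} and~\eqref{eq:inc}, $x^+$ satisfies~\eqref{eq:G} for $j=0,\dots,M-1$. The case $j=0$ reads $W_N(x^+)\le C(\delta)$, so Step~1 supplies $j=M$.

Thus $G(\delta)$ is positively invariant, and its trajectories satisfy $\xi_1(\|x_t\|)\le W_N(x_t)\le C(\delta)$ for $t\ge1$. Since $C(\delta)\to0$ as $\delta\to0$, \eqref{eq:incl} yields Lyapunov stability.

\emph{Step 3: convergence.} Along a trajectory in $G(\delta)$, let $\Delta_t=W_N(x_t)-W_{N-1}(x_t)$ for $t\ge1$, and put
\begin{align*}
\bar\delta&=\max\{0,\textstyle\limsup_t\Delta_t\},\\
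a_j&=\textstyle\limsup_t\big(W_N(x_t)-V_j(x_t)\big),\quad 0\le j\le M .
\end{align*}
By Step~2, $\bar\delta\le\delta$ and $0\le a_j\le C(\delta)$. The first inequality in~\eqref{eq:shift} gives
\begin{equation}\label{eq:aj}
a_j\le a_{j+1}+\bar\delta,\qquad 0\le j<M .
\end{equation}
Choose a subsequence along which $W_N(x_t)-V_M(x_t)\to a_M$ and $V_M(x_t)$ converges, say to $v$. Then $a_M+v\le a_0\le a_M+M\bar\delta$, so $v\le M\bar\delta<\beta$. The subsequence thus eventually lies in $\Omega$, and
\begin{equation}\label{eq:aM}
a_M\le(g_N-1)v\le(g_N-1)M\bar\delta .
\end{equation}
If $\bar\delta=0$, then $a_0=0$ and $x_t\to0$, as required.

Suppose that $\bar\delta>0$. For each $\delta'\in(0,\bar\delta)$ there are infinitely many $t$ with $\Delta_t>\delta'$. At these times Lemma~\ref{le:inc} gives $W_N(x_t)-V_s(x_t)>R_q(\delta')$. Hence $a_s\ge R_q(\bar\delta)$, and by~\eqref{eq:aj} and~\eqref{eq:aM},
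\begin{equation}\label{eq:chain}
C(\bar\delta)\le a_s+s\bar\delta\le a_M+M\bar\delta\le Mg_N\bar\delta .
\end{equation}
For $\Theta<1$ this contradicts the strict form of~\eqref{eq:adm}.

\emph{Step 4: the case $\Theta=1$.} The constants~\eqref{eq:g} satisfy $g_1-\lambda=1-\alpha\lambda$ and $g_n-1=(1-\alpha)g_{n-1}$. For $M=1$, \eqref{eq:Theta} therefore telescopes to $(1-\alpha\lambda)(1-\alpha)^{N-1}<1$. So $M\ge2$.

If $\bar\delta>0$, then~\eqref{eq:adm} forces equality in~\eqref{eq:chain} and~\eqref{eq:aM}. Along the subsequence we then have $V_M(x_t)\to v>0$ and $W_N(x_t)\to g_Nv$. Let $z_t=f(x_t,\mu_M(x_t))$ and $c_t=\ell(x_t,\mu_M(x_t))$, and apply~\eqref{eq:step} with $n=N$ and $g=g_{N-1}$. Since $c_t\le V_M(x_t)$ and $1-\alpha g_{N-1}=g_N-g_{N-1}>0$, we obtain $c_t\to v$. Consequently
\[
\xi_1(\|z_t\|)\le V_{M-1}(z_t)=V_M(x_t)-c_t\to0,
\]
and $V_M(z_t)\to0$ by continuity at the origin. The first inequality in~\eqref{eq:step} now gives $g_Nv\le v$, which is impossible.
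\end{proof}

By Property~\ref{pr:g}, part~i) contains \cite[Theorem~7]{source}. Its level is strictly larger whenever $N\ge M$ and $\beta>Md$. The gain concerns each fixed $\lambda$: by Lemma~\ref{le:block}, the regions of part~i) still consist of states that can reach $\Omega$ in $N$ steps.

For $M=1$, Assumption~\ref{as:g} is a cost controllability condition. In that case $\Theta<1$ is the known condition for positivity of the index in \cite[Theorem~7]{kzg}, with $\epsilon_{\rm f}=g_1/\lambda-1$. Part~ii) extends it to all tail lengths and adds a region of attraction. The following estimates make it easier to apply.

\begin{corollary}\label{co:explicit}
Let Assumption~\ref{as:l} hold and $\lambda\ge1$.
\begin{enumerate}[i)]
\item Under Assumption~\ref{as:rdp}, the origin is locally asymptotically stable if
\[
\lambda\ge\frac1\alpha\cdot\frac{M(1-\alpha)^q}{1+M(1-\alpha)^q}.
\]
This covers every $\lambda\ge1$ when $M(1-\alpha)^{q+1}\le\alpha$.
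\item Let Assumption~\ref{as:g} hold with $g_1>\lambda$ and all $g_n\le\gamma$. If $q\ge q_0\coloneqq\lceil\gamma\ln(\gamma M)\rceil$, then $\Theta<1$, $\delta^*=\beta/M$, and $L'\ge(q-q_0+\gamma-1)\beta$.
\end{enumerate}
\end{corollary}

\begin{proof}
i) Only $\lambda<1/\alpha$ needs attention. Then $\lambda\le g_n\le1/\alpha$, so $\Theta\le M(1-\alpha)^q(1-\alpha\lambda)/(\alpha\lambda)\le1$.

ii) We have $\Theta<M\gamma e^{-q/\gamma}\le1$. At $\delta=\beta/M$, the recursion gives $R_0\ge\beta/M$ and $R_i\ge\min\{\frac{\gamma}{\gamma-1}R_{i-1},\gamma\beta\}$. As $\frac\gamma{\gamma-1}\ge e^{1/\gamma}$, we get $R_{q_0}\ge\gamma\beta$. Each later step adds $\beta$. Thus $C(\beta/M)\ge(q-q_0+\gamma)\beta\ge g_N\beta$, and the claims follow from~\eqref{eq:dstar} and~\eqref{eq:Lp}.
\end{proof}

For the constants~\eqref{eq:g} one may take $\gamma=1/\alpha$. So, below the threshold $1/\alpha$ as well, the certified level grows asymptotically by $\beta$ for every $M$ prediction steps.

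\subsection{Sharpness}
We next show how little room Theorem~\ref{th:main} leaves. Let $\mathcal S(M,\alpha,\beta)$ be the class of all $(f,\ell,\X,\U)$, in any dimension, that satisfy Assumptions~\ref{as:l} and~\ref{as:rdp} with these constants.

\begin{thm}\label{th:sharp}
Fix $N,M\ge1$, $\alpha\in(0,1]$, $\beta>0$, $\lambda\ge1$ and $\epsilon>0$.
\begin{enumerate}[i)]
\item If $0<d<\beta$, some system in $\mathcal S(M,\alpha,\beta)$ satisfies~\eqref{eq:d} and has a state with $W_N(x)\le L+\epsilon$ from which the closed loop does not converge to the origin.
\item If $\lambda<1/\alpha$, some system in $\mathcal S(M,\alpha,\beta)$ has a closed-loop equilibrium $x\ne0$ with $W_N(x)\le C(\delta^*)+\epsilon$.
\item If $\lambda<1/\alpha$ and $\Theta>1$, some linear system in $\mathcal S(M,\alpha,\beta)$, with polytopic constraints and a linear stage cost, has nonzero closed-loop equilibria arbitrarily close to the origin.
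\end{enumerate}
\end{thm}

The proof is in the Appendix. Combining Property~\ref{pr:g} with Theorems~\ref{th:main} and~\ref{th:sharp} gives the following characterization.

\begin{corollary}\label{co:iff}
Let $\lambda\ge1$. The origin is locally asymptotically stable for every system in $\mathcal S(M,\alpha,\beta)$ if and only if $\Theta\le1$. Moreover:
\begin{enumerate}[i)]
\item For $\lambda\ge1/\alpha$ and $0<d<\beta$, the largest $c$ such that $\{W_N\le c\}$ is certified for all systems in the class satisfying~\eqref{eq:d} is $L$.
\item For $\lambda<1/\alpha$ and $\Theta\le1$, the supremum of the levels certified for all systems in the class lies between $L'$ and $L'+(1-1/M)\beta$.
\end{enumerate}
\end{corollary}

For example, when $N=1$ the exact condition on $\lambda\ge1$ is $\alpha\lambda\ge1-1/M$.

\begin{remark}\label{rem:scope}
These are worst-case statements, and a particular system may do better. In our examples the origin is not an interior point of $\X$ in $\R^{n_x}$, and those for parts~i) and~ii) of Theorem~\ref{th:sharp} have nonconvex constraint sets. The latter also satisfy Assumption~\ref{as:rdp} for every longer tail, with a suitable $\beta$, as required in~\cite{source}. So the bounds on the level are unchanged under that requirement. In particular, for $\Theta>1$ no positive level is valid, since then $C(\delta^*)=0$. Part~iii) is asserted only for the given $M$.
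\end{remark}

\subsection{Suboptimality bounds}
Let $J^{cl}(x)$ be the sum of the closed-loop stage costs from $x$, and let $V_\infty=\lim_jV_j$. The bound $J^{cl}\le\lambda V_\infty$ of \cite[Proposition~10]{source} does not improve with $N$. A block version of the decay argument in~\cite{gr,ka} gives one that does. Let
\[
\psi(v)\coloneqq v-\min\{\alpha v,\beta\},
\]
and let $\psi^r$ be its $r$-fold composition, with $r=\lfloor N/M\rfloor$.

\begin{proposition}\label{pr:perf}
Let Assumptions~\ref{as:l} and~\ref{as:rdp} hold and $\lambda\ge1/\alpha$. If $W_N(x)\le L$, then
\begin{equation}\label{eq:perf}
J^{cl}(x)\le W_N(x)\le V_\infty(x)+(\lambda-1)\psi^r(V_\infty(x)).
\end{equation}
Moreover, $W_N(x)\le L$ holds whenever $V_\infty(x)<\infty$ and $\psi^r(V_\infty(x))\le\beta$.
\end{proposition}

\begin{proof}
Summing~\eqref{eq:dec} gives the first inequality, and hence $V_\infty(x)<\infty$. We prove the second for any $x$ with $V_\infty(x)<\infty$.

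Summing~\eqref{eq:rdp} shows that $V_j\le V_M/\alpha$ on $\Omega$ for all $j$. Along an optimal trajectory for $V_{N+M}(x)$, let $T_k=V_{N+M-k}(x(k))$. Then $V_M(x(k))\ge\min\{\alpha T_k,\beta\}$, so for $k\le N-M$,
\[
T_{k+M}\le T_k-V_M(x(k))\le\psi(T_k).
\]
As $\psi$ is nondecreasing, $T_N\le T_{rM}\le\psi^r(V_\infty(x))$. The same trajectory gives $W_N(x)\le T_0+(\lambda-1)T_N$, which proves the inequality.

Finally, $\psi^r(V_\infty(x))\le\beta$ implies $V_\infty(x)\le(r+1)\beta$. Hence $W_N(x)\le(r+\lambda)\beta\le L$.
\end{proof}

If $V_\infty(x)\le\beta/\alpha$, the right-hand side of~\eqref{eq:perf} equals $\big(1+(\lambda-1)(1-\alpha)^r\big)V_\infty(x)$. The loss caused by a fixed weight therefore decays geometrically in $r$.

\section{Numerical example}
For the constrained planar linear system of \cite[Section~IV]{source}, the reported constants are $M=6$, $\alpha=0.7608$, $\beta=2.8828$ and $d=0.0111$. We take these as given and evaluate our formulas in Table~\ref{tab}.

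\begin{table}[h]
\centering
\caption{Certified levels of $W_N$, rounded to two decimals}
\label{tab}
\begin{tabular}{cccc}
\hline
$N$ & \cite{source}, $\lambda=1/\alpha$ & $L$, $\lambda=1/\alpha$ & $L'$, $\lambda=1$\\
\hline
10 & 3.90 & 6.72 & 4.41\\
30 & 4.12 & 18.20 & 14.02\\
60 & 4.46 & 32.62 & 28.43\\
\hline
\end{tabular}
\end{table}

The ratio of the growth rates in $N$ is $\beta/(Md)\approx43$. The weight $\lambda=1$ is below $1/\alpha\approx1.314$, so \cite[Theorem~7]{source} does not apply to it. For $N=10$ it gives $q=1$, $s=3$, $\Theta\approx0.23$, $\delta^*=\beta/6$, $R_0(\delta^*)\approx2.49$ and $R_1(\delta^*)\approx5.37$. Since $W_N$ is nondecreasing in $\lambda$, in every row the region certified for the unweighted controller contains the one certified in~\cite{source} for $\lambda=1/\alpha$.

\section{Conclusions}
Under a local relaxed dynamic programming inequality for the tail, we have determined exactly which weights $\lambda\ge1$ and horizons are stabilizing in the worst case. For $\lambda\ge1/\alpha$ and $0<d<\beta$, we have also found the largest certifiable sublevel set. For smaller weights, a gap of at most $(1-1/M)\beta$ remains in the level, and we have not used the constant $d$. Closing this gap and exploiting $d$ in that range are left open.

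\appendix[Proof of Theorem~\ref{th:sharp}]

\subsection{Systems defined by graphs}
Graphs are a familiar source of MPC counterexamples, see e.g.~\cite{kordabad}. We realize them as positive linear systems, a class for which MPC is studied in~\cite{schurig}.

Take a finite directed graph, with parallel edges allowed, in which every node has an outgoing edge. Edge $e$ has a cost $c_e>0$ and a gain $k_e\in[0,1]$, equal to $1$ unless stated otherwise. An \emph{edge to the origin} is a loop of gain $0$. The state is $(x,\zeta)$, with one entry of each vector per node, and there is one input per edge:
\[
x_i^+=\sum_{e\text{ into }i}k_eu_e,\qquad \zeta_i^+=x_i-\sum_{e\text{ out of }i}u_e .
\]
The constraints are $x\ge0$, $\sum_ix_i\le1$, $\zeta=0$ and $u_e\in[0,1]$. The admissible inputs are thus the ways of splitting each $x_i$ among the edges leaving $i$. With $0<\kappa<\min_ec_e$, let
\[
\ell=\kappa\sum_ix_i+\sum_e(c_e-\kappa)u_e .
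\]
This cost is positive definite on $\X\times\U$, equals $\sum_ec_eu_e$ for admissible inputs, and satisfies Assumption~\ref{as:l}. We call this the \emph{polytopic system} of the graph, and identify each node with its unit vector.

By induction on the horizon, $V_j$ and $W_n$ are linear in $x$, and hence continuous. Their value at a node is the least cost of a path from it, where each edge cost is multiplied by the preceding gains, and by $\lambda$ in the tail of $W_n$. An optimal input uses only first edges of optimal paths.

A \emph{restricted system} allows only inputs with at most one nonzero entry. Its state set is a closed set of multiples of nodes that contains the origin and is invariant under all edges. It has the same value functions on that set.

We will use the following observation. If a node has a single outgoing path, which reaches the origin within $M$ steps, then $V_M$ decreases there by the full stage cost, so~\eqref{eq:rdp} holds.

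\subsection{Proof of part i)}
We use restricted systems whose states are the nodes and the origin. Let $\eta>0$ be small.

Suppose first that $Md\le\beta$. Take a cycle of $M$ edges with costs $d,\dots,d,\beta+\eta-(M-1)d$. Add to each node an edge to the origin, so expensive that it is never optimal for $V_M$ or $W_N$. Then $V_M=\beta+\eta$ at all nodes, so $\Omega=\{0\}$, and both~\eqref{eq:d} and~\eqref{eq:rdp} hold. The closed loop stays on the cycle, and $W_N=L+(r+\lambda)\eta$ at its first node.

Suppose now that $d<\beta<Md$, so that $L=Nd+\lambda\beta$. Take a chain $p_N\to\dots\to p_1$ and a loop at $p_N$, all with cost $d$. Join $p_1$ to the origin by $M+1$ edges, through new nodes $z_1,\dots,z_M$, with costs
\[
\beta+\eta,\ \underbrace{\eta,\dots,\eta}_{M-1},\ \beta-(M-1)\eta .
\]
The nodes $z_j$ lie in $\Omega$ and satisfy~\eqref{eq:rdp}, and $V_M(z_1)=\beta$. A path of length $M$ from any $p_n$ either costs $Md$ or contains the edge of cost $\beta+\eta$. So $p_n\notin\Omega$, and~\eqref{eq:d} holds.

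At $p_N$, using the loop once and then following the chain costs at most $Nd+\lambda(\beta+M\eta)$ in the problem for $W_N$. Leaving at once costs $(N-1)d+\beta+\eta+\lambda\beta$. Since $d<\beta$, the loop is strictly better for small $\eta$. Thus $p_N$ is a closed-loop equilibrium with $W_N(p_N)\le L+\lambda M\eta$.

\subsection{Proof of parts ii) and iii)}
Let $\lambda<1/\alpha$, so that the constants~\eqref{eq:g} increase with $n$. Fix $\delta>\delta^*$. We construct a nonzero equilibrium with $W_N<C(\delta)$; part~ii) then follows by letting $\delta\downarrow\delta^*$. Multiplying $\ell$, $\beta$ and $\delta$ by a common factor multiplies $C(\delta)$, $\delta^*$ and all values by that factor. We may therefore assume that $C(\delta)=1$.

\emph{Constants.} Define
\begin{gather*}
\rho_n=R_{\lfloor(n-1)/M\rfloor}(\delta)\quad(1\le n<N),\qquad\rho_N=C(\delta)=1,\\
v_n=\rho_n/g_n,\qquad m_n=\min\{v_n,\beta\}\qquad(1\le n\le N),
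\end{gather*}
together with $\rho_0=\rho_1-m_1$ and $v_0=1$. The sequence $\rho_n$ is positive and nondecreasing, and $\rho_{iM+1}=R_i(\delta)$ for $0\le i\le q$. Checking the two cases of the minimum in the definition of $R_i$ gives
\begin{equation}\label{eq:F1}
\rho_1=\delta+\lambda m_1,\qquad\rho_{iM+1}-\rho_{iM}=m_{iM+1}
\end{equation}
for $0\le i\le q$. For $1\le k\le n$ we have $1<g_k\le g_n$, so $\rho_n-\rho_k+v_k\ge v_n$ and therefore
\begin{equation}\label{eq:F2}
\rho_n-\rho_k+m_k\ge m_n .
\end{equation}
Since $\delta>\delta^*$, \eqref{eq:dstar} gives $M\delta>m_N$. Choose $c,\eta>0$ with
\begin{equation}\label{eq:c}
Mc>m_N,\qquad c+(N-1+\lambda)\eta<\delta .
\end{equation}

\emph{Graph.} Take nodes $p_0,\dots,p_N$ and the following edges:
\begin{itemize}
\item for $1\le n\le N$, an \emph{advance} $p_n\to p_{n-1}$ of cost $\rho_n-\rho_{n-1}+\eta$;
\item for $0\le n\le N$, an \emph{exit} $p_n\to p_0$ of cost $v_n$ and gain $(1-\alpha)v_n$;
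\item a \emph{wait} $p_N\to p_N$ of cost $c$;
\item a \emph{decoy} path of $M$ edges from $p_0$ to the origin, through $M-1$ new nodes, with costs $\tau,\dots,\tau,1/\alpha$.
\end{itemize}
We first compute path costs for $\tau=0$, and then pass to $\tau>0$.

\emph{The tail problem.} The decoy gives $V_{M-1}(p_0)=0$. So the best path of length $M$ that starts with the exit of $p_n$ costs $v_n$. At $p_0$ the only alternative costs $1/\alpha>1$. Hence $V_M(p_0)=1$, and the exit is the unique optimal first edge there.

Let $n\ge1$ and $i=\lfloor(n-1)/M\rfloor$. We claim that a path of length $M$ from $p_n$ that does not start with the exit costs more than $m_n$. There are three cases.
\begin{enumerate}[a)]
\item It takes its first exit at some $p_k$ with $iM<k\le n$. A wait or an advance comes before this exit, so the cost exceeds $\rho_n-\rho_k+v_k$. This is at least $m_n$ by~\eqref{eq:F2}.
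\item It reaches $p_{iM}$ by an advance. Then its cost exceeds $\rho_n-\rho_{iM}$, which is at least $m_n$ by~\eqref{eq:F1} and~\eqref{eq:F2}.
\item It consists of waits and of $h<n-iM\le M$ advances. Then it contains a wait, so $n=N$ and $h\le s$. If $h\ge1$, the first advance costs $s\delta+\eta>hc$. The total is therefore at least $Mc>m_N$.
\end{enumerate}
This proves the claim. Consequently, if $v_n\le\beta$, the exit is the unique optimal first edge for $V_M(p_n)$. If $v_n>\beta$, then $V_M(p_n)>\beta$.

\emph{The MPC problem.} We have $W_n(p_0)=g_n$ by induction. Indeed, $W_0(p_0)=\lambda=g_0$, the exit gives $1+(1-\alpha)g_{n-1}=g_n$, and the decoy costs at least $1/\alpha>g_n$.

In the problem for $W_n(p_n)$ with $n\geq1$, starting with the exit thus costs $v_ng_n=\rho_n$. Starting with the advance costs $\rho_n-\rho_{n-1}+\eta+W_{n-1}(p_{n-1})$. Since $W_0(p_0)\ge1\ge\rho_0$, induction gives $W_n(p_n)\ge\rho_n$ for $n<N$. It follows that, in the problem for $W_N(p_N)$, starting with the exit or the advance costs at least $\rho_N$.

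Now wait once at $p_N$ and then advance to $p_1$. An advance followed by the decoy shows that $V_M(p_1)\le m_1+\eta$. By~\eqref{eq:F1} and~\eqref{eq:c}, the total cost is at most
\begin{multline*}
c+(N-1)\eta+\rho_N-\rho_1+\lambda(m_1+\eta)\\
=\rho_N-\delta+c+(N-1+\lambda)\eta<\rho_N .
\end{multline*}
So the wait is the unique optimal first edge, and $W_N(p_N)<C(\delta)$.

\emph{Positive costs.} The uniqueness statements above, and the bounds $V_M(p_n)>\beta$ and $W_N(p_N)<C(\delta)$, are finitely many strict inequalities between continuous functions of $\tau$. Fix $\tau>0$ so small that they persist. Then
\[
V_M(p_0)=1+(1-\alpha)V_{M-1}(p_0)\ge1 .
\]
At a node $p_n$, $n\geq 0$, where the exit is optimal, we have $V_M(p_n)=v_nV_M(p_0)$. The exit lowers this value by $\alpha v_nV_M(p_0)\ge\alpha v_n$, which is~\eqref{eq:rdp}. Inequality~\eqref{eq:rdp} also holds at the decoy nodes.

\emph{Conclusion.} For part~ii), take the restricted system whose states are $p_1,\dots,p_N$ and the segments joining the origin to $p_0$ and to the decoy nodes. Each state either satisfies~\eqref{eq:rdp} or lies outside $\Omega$. So the system belongs to $\mathcal S(M,\alpha,\beta)$, and $p_N$ is the required equilibrium.

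For part~iii), $\Theta>1$ gives $\delta^*=0$, so we can choose $\delta$ with $C(\delta)\le\beta$. Then $v_n\le\beta$ for $1\le n\le N$. At every node, the optimal first edge for $V_M$ is now unique and satisfies~\eqref{eq:rdp}. By linearity, the polytopic system satisfies~\eqref{eq:rdp} on all of $\X$. Every state $tp_N$ with $0<t\le1$ is a closed-loop equilibrium. \hfill$\blacksquare$

\subsection{Longer tails}
We finally verify the claim in Remark~\ref{rem:scope}. For $M'>M$, choose $\beta'>0$ below the least edge cost. In the systems of part~i), $\{V_{M'}\le\beta'\}=\{0\}$, so there is nothing to check. In the system of part~ii), this set contains only multiples of $p_0$ and of decoy nodes. If the exit is optimal at $p_0$, it lowers $V_{M'}$ by $\alpha V_{M'}(p_0)\ge\alpha$. Every other optimal move follows the decoy, which reaches the origin within the horizon, and so lowers $V_{M'}$ by its full cost. Hence Assumption~\ref{as:rdp} holds for $(M',\alpha,\beta')$.

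\end{document}
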